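# Closed-Loop Stability of Space-Time Graph Neural Networks on Moving Graphs with Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A space-time graph neural network (ST-GNN) that steers a swarm moves the agents, and so it rewires the graph on which it runs. Existing perturbation bounds treat the graph sequence as given and do not say whether the swarm stays together. In this paper we answer the closed-loop question for velocity-based ST-GNN controllers of large random planar swarms. We prove that one root test, involving only the linearized filter taps and the link probability, guarantees that a swarm of $N$ agents stays connected forever and reaches a common velocity. The guarantee accounts for multi-hop delays, nonlinear activations, a free boundary and any fixed rate of link failures. It needs $\log^6N$ agents per unit area and tolerates initial speeds of $1/\log^4N$ communication radii per step. At such densities, earlier guarantees for finite-range alignment lose a power of $N$ in the speed. Apart from marginal cases, the test is also necessary for stability.

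**Index Terms:** ST-GNNs, closed-loop stability, flocking, random edge sampling, transfer learning

## 1. Introduction

Graph neural networks (GNNs) can be trained on one graph and executed on another because their outputs change little under graph perturbations [1]. Space-time GNNs (ST-GNNs) add the delays of multi-hop communication to this picture [2]. The effect of random link failures was bounded by Gao, Isufi and Ribeiro for static signals [3], and by Hadou, Kanatsoulis and Ribeiro for time-varying signals [4]. Both bounds concern a given input, hold to first order in the failure probability, and grow with the number of nodes.

The application behind these results is a feedback loop. In flocking [4, 5], the network chooses accelerations, the accelerations determine positions, and the positions determine the next graph. A small output error can break a link, which in turn enlarges the error. Closed-loop stability of GNN controllers has been studied on fixed graphs [6], as has the internal stability of gated GNNs [7]. We know of no result showing that an ST-GNN keeps a large swarm together.

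The question is difficult even for linear alignment without delays. Classical theorems assume that the graph stays connected [8], use interactions of infinite range [9], or add forces that protect links [10]. Finite-range results without these devices require the initial velocity spread to decay polynomially with the size of the swarm [11, 12]. The closest work concerns the related Vicsek model with random initial data. There, [13] needs polynomially many neighbors per agent, while [14] reaches logarithmically many neighbors at speeds that are a negative power of $N$.

In this paper we analyze the whole loop. Our contributions are the following.

- **(C1)** We prove that every ST-GNN controller that passes a root test for static graphs flocks on the moving graph with failing links. The required density is polylogarithmic in $N$ and the allowed speed is inverse polylogarithmic. To our knowledge, this is new even for linear alignment with perfect links.
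- **(C2)** We prove closed-loop transfer over an infinite horizon: the relative velocities of neighbors track those of the linearized controller on the fixed nominal graph.
- **(C3)** We prove that a controller that strictly fails the test amplifies arbitrarily small initial disagreements without bound.

The proofs are in the appendices, and they adapt several known ideas. We control a flow through the time integral of its velocity gradient, as in [15]. We compare a point cloud with a continuum as in [16], invert an operator with off-diagonal decay following Jaffard [17], localize by Chebyshev approximation following Carne [18], and use a dyadic decomposition familiar from random matchings [19].

## 2. Space-Time Graph Neural Networks in Closed Loop

Consider agents in the plane with positions $\mathbf r_i$, velocities $\mathbf v_i$ and accelerations $\mathbf u_i$. In units where the communication radius and the sampling period equal one,

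$$
\mathbf r_i(t+1)=\mathbf r_i(t)+\mathbf v_i(t)+\tfrac12\mathbf u_i(t),\qquad \mathbf v_i(t+1)=\mathbf v_i(t)+\mathbf u_i(t). \tag{1}
$$

The matrices $\mathbf V(t)$ and $\mathbf U(t)$ have the velocities and accelerations as rows, and $\mathbf r_{ij}=\mathbf r_i-\mathbf r_j$. The proximity graph $\mathcal G(t)$ has adjacency $a_{ij}(t)=\mathbb 1\{\|\mathbf r_{ij}(t)\|\le1\}$.

Links fail by random edge sampling [3, 4]. The variables $\xi_{ij}(t)=\xi_{ji}(t)$ are independent Bernoulli variables with mean $p\in(0,1]$. The graph shift operator (GSO) is the Laplacian of the surviving links, scaled by the nominal degree $\pi\rho$, where $\rho$ is the initial density:

$$
(\mathbf S_t\mathbf y)_i=\frac1{\pi\rho}\sum_{j\ne i}a_{ij}(t)\,\xi_{ij}(t)\,(y_i-y_j). \tag{2}
$$

The controller is the real-time form of the generalized ST-GNN of [4]. Its input is the sum of relative velocities, and its layers are

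$$
\mathbf X_0(t)=\mathbf S_t\mathbf V(t),\qquad 
\mathbf X_l(t)=\sigma_l\Big(\sum_{k=0}^K\mathbf S_t\cdots\mathbf S_{t-k+1}\,\mathbf X_{l-1}(t-k)\,\mathbf H_{lk}\Big),\qquad \mathbf U(t)=\mathbf X_L(t). \tag{3}
$$

An empty product is the identity, and all signals vanish for $t<0$. The depth $L$, the order $K$ and the weight matrices $\mathbf H_{lk}$ are arbitrary but fixed.

**Assumption 1.** *Each pointwise activation satisfies $|\sigma_l(a)-\sigma_l'(0)a|\le C_\sigma a^2$ for all real $a$.*

The hyperbolic tangent and the identity satisfy this assumption. We next extract from (3) the part that decides stability.

## 3. Closed-Loop Frequency Response

Replacing each activation by its linearization at zero gives

$$
\mathbf U(t)=-\sum_{k=0}^{M}\mathbf S_t\cdots\mathbf S_{t-k}\,\mathbf V(t-k)\,\mathbf B_k+\boldsymbol\Gamma(t). \tag{4}
$$

Here $M=LK$, the matrix $\boldsymbol\Gamma(t)$ is the nonlinear remainder, and the $2\times2$ taps are

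$$
\mathbf B_k=-\prod_{l}\sigma_l'(0)\sum_{k_1+\dots+k_L=k}\mathbf H_{1k_1}\cdots\mathbf H_{Lk_L}.
$$

On a static graph, the linearized loop decouples across graph frequencies $\lambda$. Its impulse response satisfies $\mathbf G_0=\mathbf I$, $\mathbf G_t=\mathbf 0$ for $t<0$, and

$$
\mathbf G_{t+1}(\lambda)=\mathbf G_t(\lambda)-\sum_{k=0}^M\lambda^{k+1}\mathbf G_{t-k}(\lambda)\mathbf B_k. \tag{5}
$$

The frequencies that occur in a large uniform swarm fill the interval $[0,\Lambda]$, where

$$
\psi(\omega)=\int_{\|h\|\le1}(1-\cos\omega^\top h)\,dh,\qquad \Lambda=\frac p\pi\max_{\omega\in\mathbb R^2}\psi(\omega)\approx1.132\,p .
$$

**Assumption 2 (Root test).** *The eigenvalues of $\mathbf B_0$ have positive real parts. For every $\lambda\in(0,\Lambda]$, all roots $z$ of*

$$
\det\Big(z^M(z-1)\mathbf I+\sum_{k=0}^M\lambda^{k+1}z^{M-k}\mathbf B_k\Big)=0 \tag{6}
$$

*lie in the open unit disc.*

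The test involves neither a graph nor the number of agents. For example, the rule $\mathbf U=-h\mathbf S_t\mathbf V$, which is the discrete Cucker–Smale model with a cut-off kernel, passes exactly when $0<h<2/\Lambda$. From now on, $C$ and $c$ denote positive constants that depend only on the controller and on $p$.

**Lemma 1 (Diffusive response).** *Under Assumption 2 there is $\Lambda'\in(\Lambda,2]$ such that, for $\lambda\in[0,\Lambda']$ and complex $\lambda'$ with $|\lambda'-\lambda|\le2$,*

$$
\|\mathbf G_t(\lambda')\|\le C\exp\big(-c\lambda t+C|\lambda'-\lambda|\,t\big). \tag{7}
$$

The decay rate in (7) vanishes at low frequencies. The stability margin of a swarm therefore shrinks with its area, and a direct small-gain argument loses a power of $N$.

## 4. Stability to Motion and Stochastic Graph Perturbations

We first specify the initial conditions.

**Definition 1 (Random swarm).** *The initial positions form a Poisson process of intensity $\rho$ on $\Omega=[0,\ell]^2$, with $\ell\ge8$. The expected number of agents is $N=\rho\ell^2$. The initial velocities are i.i.d. and lie within distance $\nu$ of their mean. Positions, velocities and link variables are independent.*

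The square only describes the initial positions. The agents then move in the whole plane.

We call a pair $\{i,j\}$ *near* if $\|\mathbf r_{ij}(0)\|\le2$, and we write $\Delta(\mathbf V)=\max_{\text{near}}\|\mathbf v_i-\mathbf v_j\|$. The *nominal GSO* $\mathbf S$ is the expectation of $\mathbf S_0$ given the initial positions. The matrix $\mathbf P$ averages a signal over the neighbors of each agent in $\mathcal G(0)$. The next lemma provides the estimate that replaces the spectral gap in our analysis.

**Lemma 2 (Static gradient estimate).** *Let $\rho\ge\log^6N$ and let $N$ be large. There is an event $\mathcal E$, depending only on the initial positions and of probability at least $1-N^{-2}$, on which the following holds. The eigenvalue $0$ of $\mathbf S$ is simple, and the others lie in $[c/\ell^2,\Lambda+o(1)]$. For every signal $\mathbf y$ and every near pair,*

$$
|(\mathbf P\mathbf y)_i-(\mathbf P\mathbf y)_j|\le C\sqrt{\frac{\log N}{\rho}}\;\|\mathbf S\mathbf y\|_2. \tag{8}
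$$

The bound holds up to the edges and corners of the swarm, and it contains no power of $\ell$.

Let $\mathbf V^\circ(t)$ be the *nominal trajectory*. It starts from $\mathbf V(0)$ and follows (1) and (4) with $\boldsymbol\Gamma=\mathbf 0$ and every $\mathbf S_t$ replaced by $\mathbf S$. Theorem 1 compares the true loop with this static linear design.

**Theorem 1 (Closed-loop stability).** *Fix $p\in(0,1]$ and an ST-GNN that satisfies Assumptions 1 and 2. There is $N_0$ such that every random swarm with*

$$
N\ge N_0,\qquad \rho\ge\log^6N,\qquad \nu\le\log^{-4}N
$$

*has the following properties with probability at least $1-1/N$.*

*(i) For all $t\ge0$,*

$$
\Delta\big(\mathbf V(t)\big)\le C\nu\,\frac{e^{-ct/\ell^2}}{1+t},\qquad 
\Delta\big(\mathbf V(t)-\mathbf V^\circ(t)\big)\le\frac{C\nu}{\log^{1/4}N}\,\frac{e^{-ct/\ell^2}}{1+t}.
$$

*(ii) For all $t\ge0$ and all $i,j$,*

$$
\|\mathbf r_{ij}(t)-\mathbf r_{ij}(0)\|\le C\nu\log N\,\big(1+\|\mathbf r_{ij}(0)\|\big).
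$$

*(iii) The graph $\mathcal G(t)$ is connected for all $t\ge0$, and all velocities converge to a common limit.*

Theorem 1 assumes nothing about future graphs, and it does not require $1-p$ to be small. Since $\Lambda$ increases with $p$, a controller that passes the test for perfect links passes it for every failure rate. Depth and width enter only through the taps $\mathbf B_k$ and the constants.

Both size conditions are within logarithmic factors of natural barriers. For $\rho$ below a small multiple of $\log N$, the initial graph is disconnected with high probability [20]. For $\nu$ of order one, close neighbors can leave each other's range in a single step.

**Remark 1 (Random velocities are needed).** Take identity activations, and let the two halves of the swarm start with opposite velocities of size $\nu$. While links join only near pairs, the momentum that crosses the middle line at time $t$ is at most $C\rho\ell\max_{k\le M}\Delta(\mathbf V(t-k))$. Consensus requires momentum of order $\rho\ell^2\nu$ to cross. Hence $\sum_t\Delta(\mathbf V(t))\ge c\nu\ell$, whereas (i) gives $C\nu\log N$.

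The same factor $\ell$ threatens the nonlinear remainder, because pointwise activations do not conserve momentum. The delays of the architecture remove this factor. At time $t$, the remainders of agents at distance more than $C(1+t)$ are independent, and their effects largely cancel.

The second theorem shows that the root test cannot be relaxed.

**Theorem 2 (Necessity of the root test).** *Let Assumption 1 hold, and suppose that (6) has a root with $|z|>1$ for some $\lambda_0\in(0,\Lambda]$. Consider random swarms with $\ell\to\infty$ and $\rho\ge\log^6N$ whose initial velocities are uniform on a disc of radius $0<\nu\le N^{-4}$. Then $\sup_t\Delta(\mathbf V(t))/\nu\to\infty$ in probability.*

An eigenvalue of $\mathbf B_0$ with negative real part produces such a root for small $\lambda_0$. The two theorems therefore decide stability in the sense of (i) for all controllers except marginal ones, which have a root on the unit circle or an eigenvalue of $\mathbf B_0$ on the imaginary axis. Theorem 2 asserts instability and does not assert that the swarm splits.

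## 5. Conclusions

We showed that a static frequency-domain test determines, up to marginal cases, whether an ST-GNN controller is stable on the graphs generated by its own actions. A controller that passes the test keeps a large random swarm connected despite delays and link failures, and it tracks its static linear design for all time. The results are asymptotic, and the powers of $\log N$ are not optimized. The analysis covers Laplacian shifts and velocity features. Collision-avoidance features, degree-normalized rules such as Vicsek's, and speeds independent of $N$ remain open.

## Appendix A. Regular Swarms

Throughout, $N$ is large and distances refer to initial positions. Put $\eta=\log^{-9/8}N$ and $\delta=\log^{-5/2}N$.

Bisect $\Omega$ repeatedly into dyadic squares. Those with side in $(1/8,1/4]$ are *cells*, and those with side in $(\eta/2,\eta]$ are *microcells*. A pair is *fragile* if its distance lies in $[1-\delta,1+\delta]$.

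Let $\mathcal E$ be the event that each microcell contains $(1\pm\eta)\rho$ agents per unit area and each agent belongs to at most $30\rho\delta$ fragile pairs. Since $\rho\eta^4\ge\log^{3/2}N$ and $\rho\delta\ge\log^{7/2}N$, Chernoff and union bounds give $\mathbb P(\mathcal E)\ge1-N^{-2}$.

On $\mathcal E$, every cell has between $c\rho$ and $C\rho$ agents. Agents in the same cell or in side-adjacent cells are neighbors in $\mathcal G(0)$. Let $y_Q$ be the average of $\mathbf y$ over the agents in a dyadic square $Q$. Comparing entries with cell averages, joining cells by grid paths, and using the Poincaré inequality on a square grid gives

$$
\sum_{\text{near}}|y_i-y_j|^2\le C\rho\,\mathbf y^\top\mathbf S\mathbf y,\qquad |y_i-y_j|\le C(1+\|\mathbf r_{ij}(0)\|)\,\Delta(\mathbf y), \tag{9}
$$

$$
\sum_{i\in Q}|y_i-y_Q|^\alpha\le \frac{C\,\mathrm{side}(Q)^\alpha}{\rho}\sum_{\text{near, in }Q}|y_i-y_j|^\alpha\qquad(\alpha=1,2). \tag{10}
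$$

Define $\mathrm{TV}(\mathbf y)=\rho^{-1}\sum_{\text{near}}|y_i-y_j|$. Both members of a near pair are near all agents in the cell of their midpoint. Hence $|y_i-y_j|\le C(o_i+o_j)$, where $o_i=\rho^{-1}\sum_{k\text{ near }i}|y_i-y_k|$. Summing over fragile pairs gives

$$
\rho^{-1}\sum_{\text{fragile}}|y_i-y_j|\le C\delta\,\mathrm{TV}(\mathbf y). \tag{11}
$$

Any GSO $\mathbf S'$ of the form (2) whose links are near pairs satisfies the following bounds, as does $\mathbf S$:

$$
\|\mathbf S'\mathbf y\|_\infty\le C\Delta(\mathbf y)\le C\|\mathbf y\|_\infty,\qquad \|\mathbf S'\mathbf y\|_1\le C\,\mathrm{TV}(\mathbf y)\le C\|\mathbf y\|_1. \tag{12}
$$

For such GSOs, induction over the layers with Assumption 1 gives

$$
\|\boldsymbol\Gamma(t)\|_\infty\le C\max_{0\le k\le M}\Delta(\mathbf V(t-k))^2 \tag{13}
$$

whenever the maximum is at most one.

## Appendix B. Proof of Lemma 1

Let $\mathbf T(\lambda)$ be the block companion matrix of (5), acting on row vectors. Its eigenvalues are the roots of (6), and $\mathbf G_t(\lambda)$ is a block of $\mathbf T(\lambda)^t$. By continuity, the root condition extends to some $\Lambda'>\Lambda$.

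The matrix $\mathbf T(0)$ has the semisimple double eigenvalue $1$, and its other eigenvalues vanish. By analytic perturbation theory [21, Ch. II], for small $\lambda$ the matrix $\mathbf T(\lambda)$ is similar, with bounded condition number, to a matrix with two diagonal blocks. One is $\mathbf I-\lambda\mathbf B_0+O(\lambda^2)$, which has norm at most $1-c\lambda$ in a Lyapunov norm for $\mathbf B_0$. The other has norm at most $1/2$ in a suitable fixed norm. Together with compactness away from zero, this gives $\|\mathbf T(\lambda)^t\|\le Ce^{-c\lambda t}$ on $[0,\Lambda']$.

The norm $\sup_te^{c\lambda t}\|\mathbf x\mathbf T(\lambda)^t\|$ is thus uniformly equivalent to $\|\mathbf x\|$. In this norm, $\mathbf T(\lambda')$ has norm at most $e^{-c\lambda}+C|\lambda'-\lambda|$, which proves (7). ∎

## Appendix C. Proof of Lemma 2

We work on $\mathcal E$. The spectral gap follows from (9) and (10).

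**Step 1: Passing to the square.** Cut each microcell into pieces of equal area, one for each of its agents. The piece of agent $i$ has area $m_i/\rho$, with $m_i=1+O(\eta)$. Let $f$ equal $y_i$ on this piece. A symmetric kernel $J_*$ defines the operator

$$
\mathcal L_*f(x)=\int_\Omega J_*(x,x')\,(f(x)-f(x'))\,dx'.
$$

We use three kernels.

- The disc kernel is $J(x,x')=\mathbb 1\{\|x-x'\|\le1\}$, with operator $\mathcal L$.
- The empirical kernel $J_e$ equals $a_{ij}(0)/(m_im_j)$ on the product of pieces $i$ and $j$.
- The reflected kernel is $J_r(x,x')=\sum_\tau J(x,\tau x')$, where $\tau$ ranges over the group generated by reflections in the sides of $\Omega$.

On piece $i$ we have $\mathcal L_ef=\pi(\mathbf S\mathbf y)_i/(pm_i)$. The kernel $J-J_e$ vanishes for $\|x-x'\|>2$, and $\sup_x\int|J-J_e|\,dx'\le C\eta$. Since $\|x-\tau x'\|\ge\|x-x'\|$ and at most four images are in range, $J\le J_r\le4J$.

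After even extension to the torus of side $2\ell$, the operator $\mathcal L_r$ is the Fourier multiplier $\psi$. Therefore $\mathcal L_e\preceq\mathcal L_r+C\eta\preceq\max\psi+C\eta$, which gives $\|\mathbf S\|\le\Lambda+C\eta$.

For a cell $Q$, let $B_Q$ be the set of points of $\Omega$ within distance 4 of $Q$. Put

$$
\mathrm{osc}_Q(f)=\inf_{a\in\mathbb R}\|f-a\|_{L^2(B_Q)},\qquad \mathrm{osc}(f)=\max_Q\mathrm{osc}_Q(f).
$$

By Cauchy–Schwarz, the left side of (8) is at most $C\,\mathrm{osc}(f)$. Also $\|\mathcal L_ef\|_2\le C\rho^{-1/2}\|\mathbf S\mathbf y\|_2$. It therefore suffices to prove

$$
\mathrm{osc}(f)\le C\sqrt{\log N}\,\|\mathcal L_ef\|_2. \tag{14}
$$

**Step 2: The reflected operator.** Let $d(Q,Q')$ be the distance between cell centers. For $g$ with mean zero, we claim that

$$
\mathrm{osc}(\mathcal L_r^{-1}g)\le C\sqrt{\log N}\,\|g\|_2, \tag{15}
$$

$$
\mathrm{osc}_Q(\mathcal L_r^{-1}g)\le \frac{C\|g\|_2}{(1+d(Q,Q'))^{2}}\quad\text{if }\operatorname{supp}g\subset B_{Q'}. \tag{16}
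$$

The symbol $\psi$ has bounded derivatives of all orders and is comparable to $\min(\|\omega\|^2,1)$. Split $1/\psi$ smoothly into high and low frequencies.

The high part and all its derivatives are bounded. It is therefore bounded on $L^2$ and has off-diagonal decay of every polynomial order.

For the low part, Cauchy–Schwarz over $\omega\in(\pi/\ell)\mathbb Z^2$ bounds the gradient of the output by

$$
C\Big(\ell^{-2}\sum_{0<\|\omega\|\le C}\|\omega\|^{-2}\Big)^{1/2}\|g\|_2\le C\sqrt{\log N}\,\|g\|_2 .
$$

This proves (15). For (16), split the low part into annuli $\|\omega\|\asymp2^{-n}$ with $2^n\le C\ell$. The $n$th kernel has Hessian at most $C2^{-2n}(1+2^{-n}\|x\|)^{-4}$, and periodization preserves this bound in the torus distance. The sum over $n$ is at most $C(1+\|x\|)^{-2}$. Each reflected copy of $g$ has mean zero and is no closer to $Q$ than the original, so (16) follows.

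**Step 3: The boundary.** The kernel $J_b=J_r-J$ satisfies $0\le J_b\le\frac34J_r$. It vanishes unless $x$ is within distance one of $\partial\Omega$. Call the cells meeting that strip *boundary cells*. A ball of radius $R\ge1$ contains at most $CR$ of them. Hence, for every $s>1$,

$$
\sum_{Q'\text{ boundary}}(1+d(Q,Q'))^{-s}\le C_s. \tag{17}
$$

Let $\mathcal H=L^2(\Omega^2,\frac12J_b\,dx\,dx')$, and define $D:L^2(\Omega)\to\mathcal H$ by $Df(x,x')=f(x)-f(x')$. Then $D^*D=\mathcal L_b\preceq\frac34\mathcal L_r$, so $\mathcal T=D\mathcal L_r^{-1}D^*$ has norm at most $3/4$.

Decompose $\mathcal H=\bigoplus_Q\mathcal H_Q$ according to the boundary cell that contains $x$. If $F\in\mathcal H_Q$, then $D^*F$ has mean zero, support in $B_Q$, and norm at most $C\|F\|$. Also $\|(Df)_Q\|\le C\,\mathrm{osc}_Q(f)$. By (16), the blocks of $\mathcal T$ satisfy $\|\mathcal T_{QQ'}\|\le C(1+d(Q,Q'))^{-2}$.

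Fix a boundary cell $Q_0$, and let $W$ multiply $\mathcal H_Q$ by $(1+\theta\,d(Q,Q_0))^{-3/4}$. The ratio of two weights differs from one by at most $(\theta\,d(Q,Q'))^{3/4}$. The Schur test and (17) with $s=5/4$ give

$$
\|W\mathcal TW^{-1}-\mathcal T\|\le C\theta^{3/4}\le\tfrac18
$$

for a small constant $\theta$. Thus $\|W(I-\mathcal T)^{-1}F\|\le8\|WF\|$. The weights are square summable by (17) with $s=3/2$. Since $Q_0$ was arbitrary,

$$
\max_Q\big\|\big((I-\mathcal T)^{-1}F\big)_Q\big\|\le C\max_Q\|F_Q\|. \tag{18}
$$

**Step 4: Absorbing the sampling error.** Put $f_1=\mathcal L_r^{-1}\mathcal Lf$. Since $\mathcal L_r=\mathcal L+D^*D$, we have, up to an additive constant,

$$
f=f_1+\mathcal L_r^{-1}D^*Df .
$$

Applying $D$ gives $(I-\mathcal T)Df=Df_1$. By (18), every block of $Df$ has norm at most $C\,\mathrm{osc}(f_1)$. Then (16) and (17) give $\mathrm{osc}(f)\le C\,\mathrm{osc}(f_1)$.

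Finally, write $\mathcal Lf=\mathcal L_ef+\sum_Qg_Q$, where $g_Q$ is obtained by applying to $f$ the operator with kernel $\frac12(\mathbb 1_Q(x)+\mathbb 1_Q(x'))(J-J_e)$. Each $g_Q$ has mean zero and support in $B_Q$. The Schur test gives $\|g_Q\|_2\le C\eta\,\mathrm{osc}_Q(f)$. Using (15), and summing (16) over all cells,

$$
\mathrm{osc}(f)\le C\sqrt{\log N}\,\|\mathcal L_ef\|_2+C\eta\log N\;\mathrm{osc}(f).
$$

Since $\eta\log N\to0$, this proves (14). ∎

## Appendix D. Proof of Theorem 1

Let $\mu=c_0/\ell^2$ for a small constant $c_0$, and put

$$
w_t=\frac{e^{-\mu t}}{1+t},\qquad \kappa_t=\frac{e^{-2\mu t}}{1+t}.
$$

The identity $\frac{1+t}{(t-s)(1+s)}=\frac1{t-s}+\frac1{1+s}$ and the rearrangement inequality give

$$
\sum_{s<t}\kappa_{t-1-s}\,w_s\le Cw_t\sum_{n\ge0}\frac{e^{-\mu n}}{1+n}\le Cw_t\log N. \tag{19}
$$

### D.1. The response of one pair

**Lemma 3.** *On $\mathcal E$, let $\{i,j\}$ be near, let $g_t$ be an entry of $\mathbf G_t$, and put $\mathbf y_t=g_t(\mathbf S)(\mathbf e_i-\mathbf e_j)$. Then $\mathbf y_t\perp\mathbf 1$, and $\mathbf y_t=\mathbf y_t'+\mathbf y_t''$ with*

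$$
\|\mathbf y_t'\|_1\le C\kappa_t,\qquad \|\mathbf y_t''\|_2\le C\kappa_t\sqrt{\log N/\rho},\qquad \mathrm{TV}(\mathbf y_t)\le C\kappa_t\log N.
$$

*Proof.* Orthogonality follows from $\mathbf S\mathbf 1=\mathbf 0$. Put $s_i=S_{ii}\in[c,\Lambda']$ and $\mathbf a_i=(s_i\mathbf I-\mathbf S)\mathbf e_i$. Then $\|\mathbf a_i\|_2\le C\rho^{-1/2}$ and $\mathbf e_i=\mathbf P^\top\mathbf e_i+\mathbf S\mathbf e_i/s_i$.

By duality, (8) says that $\mathbf P^\top(\mathbf e_i-\mathbf e_j)=\mathbf S\mathbf x$ for some $\mathbf x$ with $\|\mathbf x\|_2\le C\sqrt{\log N/\rho}$. Let $\varphi(\lambda)=\lambda g_t(\lambda)$ and $\varphi_i(\lambda)=(\varphi(s_i)-\varphi(\lambda))/(s_i-\lambda)$. Since $\varphi(\mathbf S)\mathbf e_i=\varphi(s_i)\mathbf e_i-\varphi_i(\mathbf S)\mathbf a_i$, we may take

$$
\mathbf y_t'=g_t(s_i)\mathbf e_i-g_t(s_j)\mathbf e_j,\qquad 
\mathbf y_t''=\varphi(\mathbf S)\mathbf x-\frac{\varphi_i(\mathbf S)\mathbf a_i}{s_i}+\frac{\varphi_j(\mathbf S)\mathbf a_j}{s_j}.
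$$

Lemma 1 gives $\|\mathbf y_t'\|_1\le Ce^{-ct}$. It also gives $|\varphi|+|\varphi_i|\le C(\lambda e^{-c\lambda t}+e^{-ct})$ on $[0,\Lambda']$. Indeed, for $\lambda\le s_i/2$ we use the definition of $\varphi_i$, and otherwise we use Cauchy's estimate on circles of radius $1/(1+t)$. The nonzero eigenvalues of $\mathbf S$ are at least $c/\ell^2$, so for small $c_0$,

$$
\|\mathbf y_t''\|_2+\sqrt{1+t}\,\|\mathbf S^{1/2}\mathbf y_t''\|_2\le C\kappa_t\sqrt{\log N/\rho}. \tag{20}
$$

We next show that the part of $\mathbf y_t$ farther than $R=C\sqrt{(1+t)\log N}$ from agent $i$ has Euclidean norm at most $N^{-9}$. This part vanishes if $t\ge\ell^2$. It also vanishes if $1+t<\log N$, because $g_t$ has degree at most $t$.

In the remaining case put $\theta^2=\log N/(1+t)\le1$. The point $\lambda'=\frac{\Lambda'}2(1-\cos(\phi+\mathrm j\theta))$ lies within $C(\theta\sqrt\lambda+\theta^2)$ of $\lambda=\frac{\Lambda'}2(1-\cos\phi)$. By (7), $|g_t|\le Ce^{C\theta^2t}\le CN^C$ on the ellipse formed by these points. Bernstein's theorem [22, Thm. 8.2] then gives a polynomial of degree $n$ within $CN^C\theta^{-1}e^{-n\theta}$ of $g_t$ on $[0,\Lambda']$. Take $n=C\sqrt{(1+t)\log N}$. A polynomial of degree $n$ in $\mathbf S$ propagates at most distance $n$, which proves the claim.

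At most $C\rho^2R^2$ near pairs have an endpoint within distance $R$ of agent $i$. By Cauchy–Schwarz, (9) and (20), their contribution to $\mathrm{TV}(\mathbf y_t'')$ is at most

$$
CR\sqrt\rho\,\|\mathbf S^{1/2}\mathbf y_t''\|_2\le C\kappa_t\log N.
$$

By (12), $\mathbf y_t'$ contributes at most $C\kappa_t$. The remaining pairs contribute only when $t<\ell^2$, and then at most $CN^{-8}\le C\kappa_t$. ∎

### D.2. A localized loop

We modify the loop in two ways, and show in D.4 that neither modification ever takes effect.

1. For pairs that are not fragile, $a_{ij}(t)$ is frozen at $a_{ij}(0)$. Fragile pairs follow the proximity rule.
2. Each entry of $\boldsymbol\Gamma(t)$ in (4) is clipped to $[-\beta_t,\beta_t]$, where $\beta_t=\nu^2\log^{1/4}N\cdot w_t/(1+t)$.

All symbols now refer to this loop. Its links always join near pairs. By induction on time, row $i$ of $\boldsymbol\Gamma(s)$ is a translation-invariant function of the initial positions, initial velocities and link variables within distance $R_s=2(M+1)(s+1)$ of agent $i$.

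Put $q=\log N$ and $\|Z\|_{(q)}=(\mathbb E[\mathbb 1_{\mathcal E}|Z|^q])^{1/q}$. We use two standard facts, also in conditional form. By Hoeffding's inequality, a sum of independent centered variables bounded by $b_k$ has $L^q$ norm at most $C\sqrt q\,(\sum b_k^2)^{1/2}$. Taking a maximum over at most $N^3$ variables costs a factor of at most $e^3$ in $L^q$.

**Lemma 4.** *There are random variables $\Xi_s$ with $\|\Xi_s\|_{(q)}\le C\nu^2w_s\log^{7/4}N$ such that, on $\mathcal E$, we have $\|\mathbf y^\top\boldsymbol\Gamma(s)\|\le\Xi_s\,\mathrm{TV}(\mathbf y)$ for all $\mathbf y\perp\mathbf 1$.*

*Proof.* Fix a column $\boldsymbol\gamma$ of $\boldsymbol\Gamma(s)$. For a cell $Q$, let $I_Q$ indicate that it has at most twice its expected number of agents, and put $Z_Q=I_Q\sum_{i\in Q}(\gamma_i-\bar\gamma)$.

Call a cell *interior* if it is farther than $R_s$ from $\partial\Omega$. By translation invariance, one deterministic $\bar\gamma\in[-\beta_s,\beta_s]$ makes $\mathbb EZ_Q=0$ for all interior cells. If there are none, take $\bar\gamma=0$. In all cases $|Z_Q|\le C\rho\beta_s$.

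For a larger dyadic square $Q$, let $Z_Q$ be the sum over its cells. On $\mathcal E$ it equals $\sum_{i\in Q}(\gamma_i-\bar\gamma)$. We claim that

$$
\|Z_Q\|_{(q)}\le C\sqrt q\,\rho\beta_sR_s\,\mathrm{side}(Q). \tag{21}
$$

If $\mathrm{side}(Q)\le R_s$, this follows by counting cells. Otherwise, $Q$ has at most $CR_s\,\mathrm{side}(Q)$ non-interior cells. Its interior cells split into $CR_s^2$ classes, each with at most $C\,\mathrm{side}(Q)^2/R_s^2$ cells at mutual distances greater than $2R_s$. The variables within a class are independent, since they depend on disjoint regions. Hoeffding's inequality for each class gives (21).

Let $\hat Q$ denote the parent of $Q$. For $\mathbf y\perp\mathbf 1$, telescoping over dyadic levels gives

$$
\mathbf y^\top\boldsymbol\gamma=\sum_{\text{cells }Q}\,\sum_{i\in Q}(y_i-y_Q)(\gamma_i-\bar\gamma)+\sum_{Q\ne\Omega}(y_Q-y_{\hat Q})Z_Q ,
$$

where the last sum runs over all levels down to the cells. By (10), the first term is at most $C\beta_s\mathrm{TV}(\mathbf y)$. Also by (10), the sum of $\rho\,\mathrm{side}(Q)\,|y_Q-y_{\hat Q}|$ over one level is at most $C\,\mathrm{TV}(\mathbf y)$. There are at most $C\log N$ levels, so we may take

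$$
\Xi_s=C\beta_s+C\log N\,\max\frac{|Z_Q|}{\rho\,\mathrm{side}(Q)},
$$

with the maximum over $Q$ and both columns. The bound on $\Xi_s$ follows from (21). ∎

### D.3. Moment estimates

Write the loop as the nominal one with a forcing term:

$$
\mathbf V(s+1)=\mathbf V(s)-\sum_k\mathbf S^{k+1}\mathbf V(s-k)\mathbf B_k+\mathbf F(s).
$$

Telescoping the products in (4) gives

$$
\mathbf F(s)=\boldsymbol\Gamma(s)-\sum_{k=0}^{\min(M,s)}\sum_{m=0}^k\mathbf S^m(\mathbf S_{s-m}-\mathbf S)\,\mathbf Y\,\mathbf B_k,\qquad \mathbf Y=\mathbf S_{s-m-1}\cdots\mathbf S_{s-k}\mathbf V(s-k). \tag{22}
$$

By (12), $\Delta(\mathbf Y)\le C\Delta(\mathbf V(s-k))$ on $\mathcal E$. Let $\mathcal F_n$ be generated by the initial data and the link variables before time $n$. Both $\mathbf Y$ and $a_{ij}(s-m)$ are $\mathcal F_{s-m}$-measurable.

Across a near pair, each coordinate of $\mathbf V^\circ(t)$ differs by a sum of two entries of vectors $\mathbf y_t^\top\mathbf V(0)$, with $\mathbf y_t$ as in Lemma 3. By variation of constants, the same holds for $\mathbf V(t)-\mathbf V^\circ(t)$ with the vectors $\sum_{s<t}\mathbf y_{t-1-s}^\top\mathbf F(s)$. We bound four contributions.

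*Initial velocities.* Since $\mathbf y_t\perp\mathbf 1$, we may subtract their mean. The part $\mathbf y_t'$ contributes at most $C\nu\kappa_t$. Given the positions, Hoeffding's inequality bounds the part $\mathbf y_t''$ by $C\nu\kappa_t\log N/\sqrt\rho$ in $L^q$. Taking the maximum over pairs,

$$
\|\Delta(\mathbf V^\circ(t))\|_{(q)}\le C_1\nu w_t. \tag{23}
$$

*Motion.* Put $n=s-m$, $\bar{\mathbf S}_n=\mathbb E[\mathbf S_n\mid\mathcal F_n]$ and $\mathbf x=\mathbf S^m\mathbf y_{t-1-s}$. Lemma 3 and (12) give $\mathrm{TV}(\mathbf x)\le C\kappa_{t-1-s}\log N$ and $\|\mathbf x\|_2\le C\kappa_{t-1-s}$. The matrices $\bar{\mathbf S}_n$ and $\mathbf S$ differ only through fragile pairs. By (11),

$$
\|\mathbf x^\top(\bar{\mathbf S}_n-\mathbf S)\mathbf Y\|\le C\delta\log N\;\kappa_{t-1-s}\,\Delta(\mathbf Y).
$$

*Link failures.* We have

$$
\mathbf x^\top(\mathbf S_n-\bar{\mathbf S}_n)\mathbf Y=\frac1{\pi\rho}\sum_{\{i,j\}}a_{ij}(n)\,(\xi_{ij}(n)-p)(x_i-x_j)(\mathbf Y_i-\mathbf Y_j),
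$$

where $\mathbf Y_i$ is row $i$. Given $\mathcal F_n$, the summands are independent and centered. Since $\sum_{\text{near}}|x_i-x_j|^2\le C\rho\|\mathbf x\|_2^2$, the conditional $L^q$ norm is at most $C\sqrt{q/\rho}\;\kappa_{t-1-s}\Delta(\mathbf Y)$. This remains true after maximizing over the pair that defines $\mathbf x$.

*Nonlinearity.* Lemmas 3 and 4 and (19) bound the total contribution of $\boldsymbol\Gamma$ in $\|\cdot\|_{(q)}$ by $C\nu^2w_t\log^{15/4}N\le C\nu w_t\log^{-1/4}N$.

Now put $A_t=\|\Delta(\mathbf V(t))\|_{(q)}$ and $E_t=\|\Delta(\mathbf V(t)-\mathbf V^\circ(t))\|_{(q)}$. Since $\delta\log N+\sqrt{q/\rho}\le2\log^{-3/2}N$, the last three estimates give

$$
E_t\le \frac{C\nu w_t}{\log^{1/4}N}+\frac{C}{\log^{3/2}N}\sum_{s<t}\kappa_{t-1-s}\max_{0\le k\le M}A_{s-k}.
$$

Suppose that $A_s\le2C_1\nu w_s$ for all $s<t$. Then (19) gives $E_t\le C\nu w_t\log^{-1/4}N$, and (23) gives $A_t\le2C_1\nu w_t$ for large $N$. By induction, both bounds hold for all $t$.

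By Markov's inequality, the probability that $\mathcal E$ holds and either variable exceeds $e^{5+\mu t/2}$ times its bound is at most $2N^{-5}e^{-q\mu t/2}$. The sum over $t$ is at most $CN^{-4}$. With probability at least $1-1/N$, the localized loop therefore satisfies (i) with exponential rate $\mu/2$.

### D.4. Removing the modifications

On this event, $\sum_t\Delta(\mathbf V(t))\le C\nu\log N$. Together with (1) and (9), this proves (ii) for the localized loop.

Since $C\nu\log N=o(\delta)$, pairs that start closer than $1-\delta$ stay in range, and pairs that start farther than $1+\delta$ stay out of range. The frozen adjacencies thus agree with the proximity rule. By (13), the unclipped remainder is at most $C\nu^2e^{-\mu t}/(1+t)^2\le\beta_t$, so no entry is clipped. The localized trajectory satisfies (1)–(3) and is therefore the true trajectory.

Agents in the same or side-adjacent cells stay linked, so $\mathcal G(t)$ is connected. The accelerations are summable by (4), (12) and (13), so every velocity converges. The limits agree by (i) and (9). ∎

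## Appendix E. Proof of Theorem 2

Let $\mathcal E'$ be the event that $\mathcal E$ holds and no initial distance is within $N^{-3}$ of one. The expected number of such pairs is $O(1/N)$, so $\mathbb P(\mathcal E')\to1$.

Choose $\omega$ with $p\psi(\omega)/\pi=\lambda_0$, and put $y_i=\exp(\mathrm j\,\omega^\top\mathbf r_i(0))$. On $\mathcal E'$, the microcell counts give $(\mathbf S\mathbf y)_i=\lambda_0y_i+O(\eta)$ for agents farther than 2 from the boundary. The other agents form a fraction $O(1/\ell)$, and their entries are bounded. Hence $\mathbf S$ has a real unit eigenvector $\boldsymbol\phi\perp\mathbf 1$ with eigenvalue $\lambda=\lambda_0+o(1)$. By continuity, $\mathbf T(\lambda)$ has an eigenvalue $z$ with $|z|\ge1+c$.

A corresponding right eigenvector $(\mathbf h_0,\dots,\mathbf h_M)$ satisfies $z\mathbf h_k=\mathbf h_{k+1}-\lambda^{k+1}\mathbf B_k\mathbf h_0$ for $k\ge1$, with $\mathbf h_{M+1}=\mathbf 0$. We can thus normalize $\|\mathbf h_0\|=1$ with all $\|\mathbf h_k\|\le C$. These choices depend only on the initial positions.

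Put $\chi(t)=\sum_k\boldsymbol\phi^\top\mathbf V(t-k)\mathbf h_k$, and define $\mathbf F$ by (22) for the true loop. Then $\chi(t+1)=z\chi(t)+\boldsymbol\phi^\top\mathbf F(t)\mathbf h_0$, so

$$
\chi(0)=z^{-t_*}\chi(t_*)-\sum_{s<t_*}z^{-s-1}\boldsymbol\phi^\top\mathbf F(s)\mathbf h_0. \tag{24}
$$

We take $t_*=\lceil C\log N\rceil$ with $|z|^{-t_*}\le N^{-2}$.

Fix $A>0$. Let $\mathcal B_t\in\mathcal F_t$ be the event that $\mathcal E'$ holds and $\Delta(\mathbf V(s))\le A\nu$ for all $s\le t$. On $\mathcal B_t$ with $t\le t_*$, relative displacements are at most $CA\ell\nu t_*<N^{-3}$, so the proximity graph has not changed.

On $\mathcal B_{t_*}$, (9) gives $|\chi(t_*)|\le CAN\nu$, and (13) gives $\|\boldsymbol\phi^\top\boldsymbol\Gamma(s)\|\le CA^2\nu^2\sqrt N$. The other terms in (22) are link-failure terms. After multiplication by $\mathbb 1_{\mathcal B_{s-m}}$, each contributes a variable of second moment at most $CA^2\nu^2/\rho$, by the computation in D.3. Thus (24) yields

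$$
\mathbb E\big[\mathbb 1_{\mathcal B_{t_*}}|\chi(0)|\big]=o(\nu).
$$

Given the positions, the real or the imaginary part of $\chi(0)=\boldsymbol\phi^\top\mathbf V(0)\mathbf h_0$ has variance at least $c\nu^2$. It is log-concave, being a linear function of independent variables that are uniform on discs. The density of a log-concave variable is at most the reciprocal of its standard deviation. Hence $\mathbb P(\mathcal E',\,|\chi(0)|\le\varepsilon\nu)\le C\varepsilon$.

It follows that $\mathbb P(\mathcal B_{t_*})\le C\varepsilon+o(1)/\varepsilon$ for every $\varepsilon>0$. So $\mathbb P(\mathcal B_{t_*})\to0$ for every $A$, which proves the theorem. ∎
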